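\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\T}{{\sf T}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Stable Approximants of Nearly Minimal Dimension for Retrofit Control:\\ Smoothed Analysis Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-dimensional retrofit control needs a reduced model that retains a prescribed state subspace, reproduces the outputs over a prescribed horizon, and is stable. Two-sided Krylov projection generically meets the first two requirements with the least possible dimension $k$, but in the worst case stability doubles this dimension. In this paper, we bound the cost of stability outside the worst case. Consider a stable discrete-time system with a cyclic state matrix whose spectrum is covered by $M$ hyperbolic discs of fixed radius, and add Gaussian noise to every entry of its $p$-row output matrix. We prove that, with high probability, a stable model of dimension $k+O(pM\log(2kM))$ satisfies all matching conditions of the perturbed system exactly. The implied constant depends only on the relative noise level, the failure probability, and a resolvent bound, and logarithmically on each. The model is computed from one linear matrix equation and $p+1$ scalar spectral factorizations. A single-output example shows that an excess of order $M$ can be necessary. Under the same assumptions, the method solves the minimal stable partial realization problem and the minimal functional observer problem up to similar additive errors.
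\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{controller} that is added to a large network in operation should be much smaller than the network. Ishizaki, Koike, and Imura \cite{ikk} designed such a retrofit controller from a projected model of the plant. The projection has to retain the fault directions and a controllable subspace, and it has to reproduce the measured outputs over a finite horizon. The projected model must also be stable, because their observer runs in open loop once the horizon has elapsed. Their biconjugation process achieves the matching with the fewest states, but it does not preserve stability. They suggest raising the dimension until a stable model appears, and leave open how to find a stable minimal approximant systematically \cite[Sec.~III-C]{ikk}.

Behind this question lies a classical one. In partial realization and in functional observer design, the least order of a solution is a matter of linear algebra as long as stability is ignored. With stability, the problem is nonconvex. For fixed numbers of inputs and outputs, the general constructions known to us pay for stability with a number of extra states proportional to the least order. This cannot be avoided for all plants, or even for almost all, since it is necessary on an open set of plants.

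This paper determines the cost of stability, up to a logarithmic factor for one output, in the sense of smoothed analysis \cite{st}. The state matrix is any stable cyclic matrix, and the retained subspace is arbitrary. The output matrix is an arbitrary matrix with $p$ rows plus a dense Gaussian perturbation. We prove that, with high probability, stability costs at most $pM$ times a logarithm (Theorem~\ref{thmain}). Here $M$ is the number of hyperbolic discs of fixed radius used to cover the spectrum. The plant dimension does not appear in the bound, and the stability margin enters only through $M$ and a resolvent bound. A deterministic version holds for output matrices that are not close to a breakdown of biconjugation and satisfy a rank condition (Theorem~\ref{thdet}).

The key is a linear matrix equation. If it has a positive definite solution, spectral factorization of that solution produces a stable model. If it has none, a Perron eigenvector and a Wiener--Hopf factorization produce a nearby output matrix at which biconjugation breaks down. The latter event is unlikely. No bound on the norm of the oblique projector is needed.

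Let us position these results in the literature. Partial realization was studied by Kalman \cite{kalman}, and its stability by Byrnes and Lindquist \cite{bl} and by Antoulas and Anderson \cite{aa}. Unstable Lanczos models can be treated by implicit restarts \cite{gsv}, which change the matched moments, or by prescribing some of the poles \cite{bf}. We know of no a priori bound on the number of poles that must be prescribed, short of prescribing all of them. Gramian-weighted projection \cite{ga} and pole assignment \cite{astolfi} guarantee stability, but in the scalar case they use one state per matched moment instead of one state per two. For functional observers, Luenberger's construction \cite{luen} permits arbitrary poles, while \cite{ml,rz} characterize the minimal stable order through a search for a stable member of a parameterized family. For general affine families of polynomials, such a search is NP-hard \cite{lof}. Later work on retrofit control \cite{isi,modular} uses an exact subsystem model and does not address the approximant problem.

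Several ideas in the proofs have precedents. Generic absence of Lanczos breakdown is studied in \cite{joubert}. Relating a structured distance to singularity to a scaling or a Perron root is in the spirit of \cite{doyle,rump}. Bounding a failure probability by the measure of a tube around an algebraic set follows \cite{demmel,bcl}. Our additional states interpolate at mirror images of points near the poles, as in $\mathcal H_2$ model reduction \cite{gab}.

The rest of the paper proceeds as follows. Section~II formulates the problem. Section~III gives the construction, its analysis, and the consequences for partial realization and observers. Section~IV gives a lower bound, and Section~V concludes.

\textit{Notation:} The Euclidean and induced norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\rm F}$, and $P^\dagger$ is a left inverse of $P$. A matrix or polynomial is stable if its eigenvalues or zeros lie in the open unit disc. A matrix is cyclic if its minimal and characteristic polynomials agree, as they do when the eigenvalues are distinct. For $f$ analytic near the spectrum of $A$, $f(A)$ is the usual matrix function, and $R(w):=(wI-A)^{-1}$. The imaginary unit is ${\rm i}$.

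\section{Problem Formulation}

\subsection{Motivating Example from Retrofit Control}\label{secmot}

Consider the system
\[
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,
\]
where $A\in\R^{n\times n}$ is stable and $C\in\R^{p\times n}$ has rows $c_1,\ldots,c_p$. Here $B$ and $C$ represent the ports of the retrofit controller. Given a subspace $\mathcal V\subseteq\R^n$ and a horizon $\tau$, we seek $P\in\R^{n\times\hat n}$ and a left inverse $P^\dagger$ with
\begin{equation}\label{match}
\mathcal V\subseteq\im P,\qquad
\ker P^\dagger\subseteq\bigcap_{0\le j<\tau}\ker CA^j .
\end{equation}
We call $(\hat A,\hat B,\hat C)=(P^\dagger AP,P^\dagger B,CP)$ an \emph{approximant} of dimension $\hat n$. In \cite{ikk},
\begin{equation}\label{krylov}
\mathcal V=\mathcal X+\im[B\ AB\ \cdots\ A^{\nu-1}B],
\end{equation}
where $\mathcal X$ is the fault subspace. In this case (\ref{match}) gives $A^jB=P\hat A^j\hat B$ for $j<\nu$ and $CA^j=\hat C\hat A^jP^\dagger$ for $j<\tau$. Hence
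\begin{equation}\label{markov}
CA^jB=\hat C\hat A^j\hat B,\qquad 0\le j<\nu+\tau .
\end{equation}

A stable approximant of dimension at most $\dim\mathcal V+p\tau$ always exists. Take $Y\succ0$ with $A^\T YA\prec Y$, let $\im P$ be spanned by $\mathcal V$ and the columns of $Y^{-1}(CA^j)^\T$, $j<\tau$, and put $P^\dagger=(P^\T YP)^{-1}P^\T Y$. Then $\hat A$ is an orthogonal compression of a strict contraction in the $Y$-norm.

This bound can be attained. Let $(A,b)$ be a controllable single-input pair with $n\ge2k$, and let $\mathcal X=\{0\}$ and $\nu=\tau=k$. Choose a row $c$ with $cA^jb=2^j$ for $j<2k$. Every real monic $D$ of degree less than $2k$ with zeros in the closed unit disc satisfies $cD(A)b=D(2)\ge1$. By compactness, $cD(A)b\neq0$ for all such $D$ and all $c$ in a neighborhood. By (\ref{markov}) and the Cayley--Hamilton theorem, no such $c$ admits a stable approximant of dimension less than $2k$. Yet almost every $c$ admits an approximant of dimension $k$; see Lemma~\ref{lemgen}.

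\subsection{Description of Spectral Clusters}\label{seccover}

Let $\mu_1,\ldots,\mu_M$ be a list of points in the open unit disc that is closed under conjugation, and put
\[
\beta_j(z):=\frac{z-\mu_j}{1-\bar\mu_jz},\qquad
\Omega:=\bigcup_{j=1}^M\{z:|\beta_j(z)|<\tfrac12\}.
\]
We assume that the spectrum of $A$ lies in $\Omega$. The positively oriented boundary $\Gamma$ of $\Omega$ consists of finitely many arcs of the $M$ circles $|\beta_j|=1/2$. Let $\kappa\ge1$ satisfy
\[
\|R(w)\|\le\frac{\kappa}{1-|w|},\qquad w\in\Gamma .
\]
We refer to these data as an $(M,\kappa)$\emph{-cover} of $A$. Since $|dw|/(1-|w|^2)$ is invariant under each $\beta_j$,
\begin{equation}\label{resint}
\frac1{2\pi}\oint_\Gamma\|R(w)\|\,|dw|\le\tfrac43\kappa M\le2\kappa M .
\end{equation}

Every stable matrix has a cover. If $\|A\|\le\rho<1$, covering the disc of radius $(1+\rho)/2$ gives $M=O(1/(1-\rho))$ and $\kappa=1$. If $A$ has an eigenvector matrix of condition number $\kappa_0$, and each eigenvalue satisfies $|\beta_j|\le1/4$ for some $j$, then the triangle inequality for the pseudo-hyperbolic distance gives $\kappa=4\kappa_0$. For such a matrix, a spectrum in $[-\rho,\rho]$ needs only $M=O(\log\frac{2}{1-\rho})$. A spectrum with $q$ slow modes and all others in a fixed smaller disc needs $M=q+O(1)$, however slow those modes are.

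\subsection{Stable Approximant Design Problem}

We model the output matrix as
\begin{equation}\label{smooth}
C=C_0+\sigma G,
\end{equation}
where $C_0$ is arbitrary, $\sigma>0$, and $G$ has independent real standard Gaussian entries. All other data are fixed before $G$ is drawn.

\begin{problem}
Let $A$ be stable and cyclic, let $1\le\tau\le n/p$, and put $k:=\max\{\dim\mathcal V,p\tau\}$. For $C$ in (\ref{smooth}), find $P$ and $P^\dagger$ such that, with high probability,
\begin{itemize}
\item[(i)] the conditions (\ref{match}) hold exactly;
\item[(ii)] $P^\dagger AP$ is stable;
\item[(iii)] for a given cover, $\hat n-k$ is at most logarithmic in $k$, independently of $n$.
\end{itemize}
\end{problem}

\section{Stable Approximant Design}

\subsection{Design Via a Linear Matrix Equation}\label{secdesign}

Fix $V\in\R^{n\times k}$ of full column rank with $\mathcal V\subseteq\im V$, and integers $k_a\ge\tau$ with $k_1+\cdots+k_p=k$. Let $\mathcal O$ be the $k\times n$ matrix whose $a$th block has the rows $c_aA^j$, $0\le j<k_a$, and put
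\[
H=H(C):=\mathcal OV .
\]
If $H$ is nonsingular, $P=V$ and $P^\dagger=H^{-1}\mathcal O$ give an approximant of dimension $k$. If it is singular, biconjugation of the two subspaces breaks down.

\begin{lemma}\label{lemgen}
Let $A$ be cyclic. For every $k\le n$, every $V\in\R^{n\times k}$ of full column rank, and all $k_a\ge0$ with sum $k$, the polynomial $\det H(C)$ is not identically zero.
\end{lemma}

\begin{IEEEproof}
Choose a row $c$ with $(c,A)$ observable. The $k$ entries of $ce^{tA}V$ are linearly independent analytic functions, so their Wronskian is nonzero at some real $t_0$. It equals $\det H(C)$ for $c_a=ce^{t_0A}A^{k_1+\cdots+k_{a-1}}$.
\end{IEEEproof}

In particular, any family $c_aA^j$, $j<k_a$, of at most $n$ rows is almost surely independent. Thus $k$ is almost surely the least dimension of an approximant, stable or not.

Suppose now that $H$ is nonsingular. We identify $u\in\C^{1\times k}$ with the $p$-tuple of polynomials
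\[
u_a(z):=uv_a(z),\qquad \deg u_a<k_a,
\]
where the column $v_a(z)$ has $1,z,\ldots,z^{k_a-1}$ in block $a$ and zeros elsewhere. For a tuple $f$ of functions analytic near the spectrum of $A$, define
\[
\ell(f):=\sum_{a=1}^pc_af_a(A)V,\qquad \Pi f:=\ell(f)H^{-1}.
\]
Then $\ell(u)=uH$, so that $\ell(f-\Pi f)=0$. We write $f\mathbf e_a$ for the tuple with the scalar function $f$ in position $a$ and zeros elsewhere.

For an integer $m\ge1$, introduce the real polynomials
\[
\psi(z):=\prod_{j=1}^M(z-\mu_j)^m,\qquad
\psi^\sharp(z):=\prod_{j=1}^M(1-\bar\mu_jz)^m,
\]
and let $\Theta:=\psi/\psi^\sharp=\prod_j\beta_j^m$. By the Fej\'er--Riesz theorem, there is a real rational $\chi$ without zeros or poles in the closed unit disc such that
\[
|\chi(z)|^2=\frac1M\sum_{j=1}^M\frac{1-|\mu_j|^2}{|1-\bar\mu_jz|^2},\qquad|z|=1 .
\]
The mean of $|\chi|^2$ over the unit circle is one. The maximum principle, applied to $1/((1-\bar\mu_jz)\chi)$, gives $(1-|z|^2)|\chi|^2\ge(1-|\beta_j|^2)/M$ in the disc. Consequently
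\begin{equation}\label{small}
\frac{|\Theta(z)|}{|\chi(z)|\sqrt{1-|z|^2}}\le2^{1-m}\sqrt M,\qquad z\in\overline\Omega .
\end{equation}

Let $E_a$ be the coordinate projector onto block $a$, and put
\[
T_{a,i}:=E_a\mathcal OA^i\Theta(A)\chi(A)^{-1}VH^{-1},\qquad i\ge0 .
\]
These real matrices satisfy
\begin{equation}\label{action}
uT_{a,i}=\Pi\bigl(z^i\Theta\chi^{-1}u_a\mathbf e_a\bigr).
\end{equation}
The design rests on the following linear equation for a real symmetric $k\times k$ matrix $X$:
\begin{equation}\label{lin}
X=I+p\,\Phi(X),\qquad
\Phi(X):=\sum_{a=1}^p\sum_{i=0}^\infty T_{a,i}^\T XT_{a,i}.
\end{equation}
Put $d_a:=k_a+Mm$ and $\tilde c_a:=c_a\psi^\sharp(A)^{-1}$.

\begin{proposition}\label{propD}
Suppose that $H$ is nonsingular and (\ref{lin}) has a solution $X\succ0$. Then there is a real $p\times p$ polynomial matrix $D$ such that $D_{ab}-\delta_{ab}z^{d_b}$ has degree less than $d_b$, $\det D$ is stable, and
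\begin{equation}\label{annih}
\sum_{b=1}^p\tilde c_bD_{ab}(A)V=0,\qquad a=1,\ldots,p .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $Q:=X^{1/2}$ and $Q_a(z):=Qv_a(z)$. The Fej\'er--Riesz theorem gives a real polynomial $F_a^\sharp$ of degree less than $k_a$, without zeros in the closed unit disc, such that $|F_a^\sharp|=\|Q_a\|$ on the unit circle. The polynomial $F_a(z):=z^{k_a}F_a^\sharp(1/z)$ is stable, has degree $k_a$, and has leading coefficient $F_a^\sharp(0)$. Let $U_a:=\Pi(\Theta F_a\mathbf e_a)$, with components $U_{ab}$, and define
\begin{equation}\label{defD}
D_{ab}:=\bigl(\delta_{ab}\psi F_a-\psi^\sharp U_{ab}\bigr)/F_a^\sharp(0).
\end{equation}
The degree claim is immediate, and (\ref{annih}) is the identity $\ell(\Theta F_a\mathbf e_a-U_a)=0$.

To prove stability, fix $a$ and consider the row
\[
s(z):=z^{k_a}Q_a(1/z)^\T/F_a^\sharp(z).
\]
It is analytic on the closed disc, has norm one on the circle, and satisfies $sQ_a=F_a$. Hence $\chi s=\sum_i\gamma_iz^i$ with $\sum_i\|\gamma_i\|^2=1$, and (\ref{action}) gives
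\[
U_a=\sum_{i\ge0}\gamma_iQT_{a,i}.
\]
The Cauchy--Schwarz inequality yields $|U_{ab}|^2\le\sum_i\|QT_{a,i}v_b\|^2$. Summing over $a$ and using (\ref{lin}), we obtain, on the unit circle,
\[
\sum_a|U_{ab}|^2\le v_b^*\Phi(X)v_b<\frac1p\,v_b^*Xv_b=\frac1p|F_b|^2 .
\]
Since $|\psi|=|\psi^\sharp|$ there, the matrix $W_{ab}:=\psi^\sharp U_{ab}/(\psi F_b)$ has $\|W\|_{\rm F}<1$ on the circle. It is analytic for $|z|\ge1$ and vanishes at infinity, so the bound holds for all $|z|\ge1$. Up to constant row factors, $D=(I-W)\,{\rm diag}(\psi F_b)$. Thus $D(z)$ is nonsingular for $|z|\ge1$.
\end{IEEEproof}

\begin{proposition}\label{propP}
In addition to the hypotheses of Proposition~\ref{propD}, suppose that the rows $c_aA^j$, $0\le j\le d_a$, $1\le a\le p$, are linearly independent. Then there is a stable approximant of dimension $\hat n=k+pMm$.
\end{proposition}

\begin{IEEEproof}
Let $L$ have the $\hat n$ rows $\tilde c_aA^j$, $j<d_a$, and let $L'$ have the $p$ rows $\sum_b\tilde c_bD_{ab}(A)$. Then
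\[
LA=\hat AL+JL',
\]
where $\hat A$ is the block companion matrix of $D$ and $J$ inserts row $a$ of $L'$ into the last row of block $a$. An eigenvector of $\hat A$ with eigenvalue $z$ has entries $z^jw_a$ with $D(z)w=0$ and $w\ne0$. Hence $\hat A$ is stable.

The rows of $L$ and $L'$ are jointly independent, so $L$ maps $\ker L'$ onto $\R^{\hat n}$. The row space of $L$ contains that of $\mathcal O$, because $c_a=\tilde c_a\psi^\sharp(A)$ and $\deg\psi^\sharp\le Mm$. Thus $L$ is injective on $\im V$, which lies in $\ker L'$ by (\ref{annih}). Extend $\im V$ to a subspace of $\ker L'$ that $L$ maps bijectively onto $\R^{\hat n}$. Let $P$ be the inverse of this bijection, and let $P^\dagger=L$. Then (\ref{match}) holds and $P^\dagger AP=\hat A$.
\end{IEEEproof}

\subsection{Approximant Design with Dimension Analysis}

It remains to decide how large $m$ must be. Let $\lambda$ be the spectral radius of $\Phi$ on the real symmetric matrices. If $p\lambda<1$, then (\ref{lin}) has the unique solution $\sum_{j\ge0}p^j\Phi^j(I)\succ0$. We show that $p\lambda\ge1$ forces $C$ to be exponentially close, in $m$, to a breakdown. The first step selects a linear combination of polynomials that is nowhere small on given circles.

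\begin{lemma}\label{lemsel}
Let $Q_a$, $1\le a\le p$, be $\C^k$-valued polynomials of degrees less than $k_a$. For any $M$ circles, there is a unit row $\xi\in\C^{1\times k}$ such that
\[
|\xi Q_a(z)|\ge\frac{\|Q_a(z)\|}{40Mk^4}
\]
for all $a$ and all $z$ on these circles.
\end{lemma}

\begin{IEEEproof}
Discard any $Q_a$ that is identically zero, and divide each of the others by the greatest common divisor of its entries. Then $q_a:=Q_a/\|Q_a\|$ is defined everywhere. On a circle, the real and imaginary parts of each entry of $q_aq_a^*$ are ratios of real trigonometric polynomials of degree less than $k_a$. Unless constant, each takes every value in $[-1,1]$ at most $2k_a$ times, so its total variation is at most $4k_a$. The curves $q_aq_a^*$, over all $a$ and all circles, therefore have total Frobenius length at most $8Mk^3$.

Put $t:=1/(40Mk^4)$. These curves contain a $t$-net of at most $pM+8Mk^3/t\le9Mk^3/t$ points. For unit vectors $q$ and $r$,
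\[
\min_{|\omega|=1}\|q-\omega r\|^2=2-2|r^*q|\le\|qq^*-rr^*\|_{\rm F}^2 .
\]
It thus suffices to have $|\xi q|\ge2t$ at every net point. For uniformly random $\xi$, this fails at a given point with probability $1-(1-4t^2)^{k-1}\le4kt^2$. The total failure probability is at most $36Mk^4t<1$.
\end{IEEEproof}

\begin{proposition}\label{propbreak}
Suppose that $H$ is nonsingular, $p\lambda\ge1$, and
\[
\varepsilon:=80M^2k^52^{-m}\le\tfrac12 .
\]
Then there are continuous functions $h_a$ on $\Gamma$ with $|h_a|\le2\varepsilon$ such that $\det H(C')=0$ for the complex matrix $C'$ with rows
\begin{equation}\label{pert}
c_a'=c_ae^{S_a},\qquad S_a:=\frac1{2\pi{\rm i}}\oint_\Gamma h_a(w)R(w)\,dw .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The map $\Phi$ preserves the positive semidefinite cone. By the Perron--Frobenius theorem for cones \cite[Ch.~1]{bp}, there is a nonzero $X\succeq0$ with $\Phi(X)=\lambda X$. Put $Q:=X^{1/2}$ and $Q_a:=Qv_a$. Choose $\xi$ by Lemma~\ref{lemsel} for the circles $|\beta_j|=1/2$, and let $u:=\xi Q$. Then $u\ne0$.

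For every $v\in\C^k$ we have $\sum_{a,i}\|QT_{a,i}v\|^2=\lambda\|Qv\|^2$. Hence $(QT_{a,i}v)_{a,i}\mapsto\sqrt\lambda\,uv$ is a well-defined functional of norm at most one. It follows that
\[
u=\lambda^{-1/2}\sum_{a,i}\gamma_{a,i}QT_{a,i},\qquad\sum_{a,i}\|\gamma_{a,i}\|^2\le1,
\]
for some rows $\gamma_{a,i}$. By (\ref{action}), $u=\Pi\varphi$, where
\[
\varphi_a(z):=\lambda^{-1/2}\frac{\Theta(z)}{\chi(z)}\Bigl(\sum_{i\ge0}\gamma_{a,i}z^i\Bigr)Q_a(z)
\]
is analytic in the unit disc. The series has norm at most $(1-|z|^2)^{-1/2}$, and $\lambda^{-1/2}\le\sqrt p\le k$. Thus (\ref{small}) and the choice of $\xi$ give
\begin{equation}\label{dom}
\ell(u-\varphi)=0,\qquad|\varphi_a|\le\varepsilon|u_a|\ \text{ on the $M$ circles}.
\end{equation}

We next factor $u_a-\varphi_a$ into a polynomial and a function close to one. If $Q_a\equiv0$, put $\tilde u_a=h_a=0$. Otherwise $u_a\not\equiv0$, and $f:=1-\varphi_a/u_a$ is meromorphic in the disc. By (\ref{dom}), it has no zeros or poles on the circles. The principal logarithm $h_a:=\log f$ is analytic near $\Gamma$, with $|h_a|\le2\varepsilon$ on $\Gamma$. By the argument principle, $f$ has as many zeros $\alpha_i$ as poles $\alpha_i'$ in $\Omega$. Put
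\[
\varrho(z):=\prod_i\frac{z-\alpha_i}{z-\alpha_i'},\qquad
s(z):=\frac1{2\pi{\rm i}}\oint_\Gamma\frac{h_a(w)}{w-z}\,dw .
\]
The poles of $f$ are zeros of $u_a$, with at least the same multiplicity. Hence $\tilde u_a:=\varrho u_a$ is a nonzero polynomial of the same degree as $u_a$.

Integration by parts and the residue theorem give $s'=f'/f-\varrho'/\varrho$ in $\Omega$ and $s'=-\varrho'/\varrho$ outside $\overline\Omega$. So the function that equals $\varrho e^s/f$ in $\Omega$ and $\varrho e^s$ outside is locally constant. By Plemelj's formula, $s$ jumps by $h_a$ across each arc of $\Gamma$, so this function has no jump. It tends to one at infinity and therefore equals one throughout. We conclude that
\[
u_a-\varphi_a=\tilde u_ae^{s}\ \text{ in }\Omega,\qquad s(A)=S_a .
\]
Substitution into (\ref{dom}) yields
\[
0=\sum_ac_ae^{S_a}\tilde u_a(A)V=\tilde uH(C').
\]
Since $\tilde u\ne0$, the claim follows.
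\end{IEEEproof}

This gives a deterministic bound in terms of the distance to breakdown.

\begin{theorem}\label{thdet}
Let $A$ be stable with an $(M,\kappa)$-cover, and let $0<\eta\le1$. Suppose that $H(C')$ is nonsingular for every complex $C'$ with $\|c_a'-c_a\|\le\eta\|c_a\|$ for all $a$. If
\[
m\ge\log_2\bigl(640\,\kappa M^3k^5/\eta\bigr),
\]
then (\ref{lin}) has a unique solution, which is positive definite. If, moreover, the rows $c_aA^j$, $0\le j\le k_a+Mm$, are independent, there is a stable approximant of dimension $k+pMm$.
\end{theorem}

\begin{IEEEproof}
We have $\varepsilon\le\eta/(8\kappa M)$. If $p\lambda\ge1$, Proposition~\ref{propbreak} applies, and (\ref{resint}) gives $\|S_a\|\le4\varepsilon\kappa M\le\eta/2$. Then $\|e^{S_a}-I\|\le\eta$, contrary to the hypothesis. Hence $p\lambda<1$, and Proposition~\ref{propP} completes the proof.
\end{IEEEproof}

For the model (\ref{smooth}), we need to know that a real Gaussian point is unlikely to be near a complex hypersurface.

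\begin{lemma}\label{lemtube}
Let $\Delta$ be a nonzero polynomial of degree at most $k$ on $\C^d$. Let $g\in\R^d$ have independent Gaussian entries with arbitrary means and variance $\sigma^2$. The probability that $\Delta$ has a zero $x\in\C^d$ with $\|x-g\|_1\le t$ is at most $36dk^2t/\sigma$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal M(x,r)$ be the mean of $\log|\Delta(x+r\omega)|$ over the torus $|\omega_1|=\cdots=|\omega_d|=1$. By Jensen's formula, the mean over $\omega_j$ alone is a term independent of $x_j$ plus $\sum_i\log\max\{r,|x_j-\alpha_i|\}$. Here the $\alpha_i$ are the at most $k$ zeros in the $j$th variable. Thus $\mathcal M(\cdot,r)$ is Lipschitz in $\|\cdot\|_1$ with constant $k/r$.

Average over one coordinate at a time, starting from $\log|\Delta(g)|$, which is almost surely finite. The $j$th step adds the mean of $\sum_i\log^+(r/|g_j-\alpha_i|)$, where the $\alpha_i$ do not depend on $g_j$. Each summand has expectation at most $2r/(\sigma\sqrt{2\pi})$. Therefore
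\[
Z:=\mathcal M(g,r)-\log|\Delta(g)|\ge0,\qquad\E Z\le dkr/\sigma .
\]

If $\Delta(x)=0$, Jensen's formula on the complex lines through $x$ gives $\mathcal M(x,r)-\mathcal M(x,r/2)\ge\log2$. Take $r=6kt$. If also $\|x-g\|_1\le t$, then
\[
Z\ge\mathcal M(g,r)-\mathcal M(g,r/2)\ge\log2-\frac{3kt}r>\frac16 .
\]
Markov's inequality proves the claim.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thmain}
Let $A$ be stable and cyclic with an $(M,\kappa)$-cover. Let $\mathcal V\subseteq\R^n$ be any subspace, let $1\le\tau\le n/p$, and put $k=\max\{\dim\mathcal V,p\tau\}$. Let $C$ be given by (\ref{smooth}), let $0<\delta<1$, and let $m$ be an integer with
\begin{equation}\label{mbound}
m\ge\log_2\frac{10^5\,\kappa M^3k^{12}\,(1+\|C_0\|/\sigma)}{\delta^2}.
\end{equation}
Almost surely, every approximant has dimension at least $k$. With probability at least $1-\delta$, equation (\ref{lin}) has a unique solution, this solution is positive definite, and there is a stable approximant of dimension
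\[
\hat n\le k+p(Mm+1).
\]
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lemgen} gives the lower bound and shows that $H$ is almost surely nonsingular. We estimate the probability that $p\lambda\ge1$. By (\ref{mbound}), $4\varepsilon\kappa M\le1$, so Proposition~\ref{propbreak} is applicable.

Let the columns of $Z_a$ be a real orthonormal basis of $\im[V\ AV\ \cdots\ A^{k_a-1}V]$. The determinant of $H(C)$ is a nonzero polynomial of degree $k$ in
\[
g:=(c_1Z_1,\ldots,c_pZ_p),
\]
and the same representation holds for complex $C$. The vector $g$ has at most $k^2$ entries, which are independent Gaussians of variance $\sigma^2$. Put $t:=\delta\sigma/(72k^4)$. By Lemma~\ref{lemtube}, this polynomial has a zero within $\|\cdot\|_1$-distance $t$ of $g$ with probability at most $\delta/2$.

The functions $h_a$ depend on $C$, so we bound the perturbation (\ref{pert}) uniformly in them. Expanding the exponential gives $\|(c_a'-c_a)Z_a\|\le Y_a$, where
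\[
Y_a:=\sum_{j\ge1}\frac{(2\varepsilon)^j}{j!}\int_{\Gamma^j}
\Bigl\|c_a\prod_{l=1}^jR(w_l)\,Z_a\Bigr\|\prod_{l=1}^j\frac{|dw_l|}{2\pi}.
\]
For any fixed complex matrix $K$,
\[
\E\|c_aKZ_a\|\le\|K\|\,(\|C_0\|+\sigma k).
\]
Together with (\ref{resint}), this yields
\[
\E Y_a\le(e^{4\varepsilon\kappa M}-1)(\|C_0\|+\sigma k)
\le8\varepsilon\kappa Mk(\|C_0\|+\sigma).
\]
Every perturbation of the form (\ref{pert}) moves $g$ by at most $k\sum_aY_a$ in $\|\cdot\|_1$. Since $p\le k$, Markov's inequality bounds the probability that this exceeds $t$ by
\[
\frac{8\varepsilon\kappa Mk^3(\|C_0\|+\sigma)}t
=\frac{46080\,\kappa M^3k^{12}(\|C_0\|+\sigma)}{2^m\delta\sigma}\le\frac\delta2 .
\]
Outside these two events, Proposition~\ref{propbreak} forces $p\lambda<1$.

If $k+p(Mm+1)\le n$, the rank condition of Proposition~\ref{propP} holds almost surely by Lemma~\ref{lemgen}, and that proposition supplies the approximant. Otherwise $P=I$ satisfies the bound.
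\end{IEEEproof}

With $\mathcal V$ as in (\ref{krylov}), Theorem~\ref{thmain} supplies the two subspace conditions and the stable $\hat A$ that are assumed in the retrofit design of \cite[Sec.~III-B]{ikk}. The numbers of input ports and fault directions affect the bound only through $k$.

\subsection{Remarks on Implementation}

The infinite sum in (\ref{lin}) need not be formed. With $K:=\Theta(A)\chi(A)^{-1}VH^{-1}$, we have $\Phi(X)=K^\T YK$, where
\[
Y=A^\T YA+\sum_a\mathcal O^\T E_aXE_a\mathcal O .
\]
Given the cover, the design therefore consists of linear algebra of size polynomial in $n$ and $Mm$, together with the $p+1$ scalar spectral factorizations that produce $\chi,F_1,\ldots,F_p$. It involves no search over stable polynomials.

The constants in (\ref{mbound}) are not optimized, and the bound improves on that of Section~\ref{secmot} only when $k$ is large compared with $pMm$. However, a positive definite solution of (\ref{lin}) is a certificate for any $m$. One can thus try $m=1,2,\ldots$ and stop at the first success, without knowing $\kappa$, $\eta$, or $\sigma$. All statements refer to exact arithmetic, and the matching is for $C$ rather than $C_0$. We do not bound the conditioning of $P$ or the performance constant of \cite{ikk}.

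\subsection{Generalization}

Because $\mathcal V$ is arbitrary, the result applies to two classical minimal-order problems. In both, $A$ is stable and cyclic with an $(M,\kappa)$-cover, and $C$ is given by (\ref{smooth}).

\begin{corollary}[Stable partial realization]
Fix $B\ne0$ and $N\ge1$. The least order of a realization of $CB,CAB,\ldots,CA^{N-1}B$, stable or not, is almost surely a constant $k$. If $m$ satisfies (\ref{mbound}), then with probability at least $1-\delta$ these parameters have a stable realization of order at most $k+p(Mm+1)$.
\end{corollary}

\begin{IEEEproof}
Let $r_j$ be the rank of $[B\ \cdots\ A^{j-1}B]$, with $r_0=0$. Let $i<N$ be the largest integer with $pi\le r_{N-i}$, and put $k:=\min\{p(i+1),r_{N-i}\}$. The Hankel matrix with $i+1$ block rows and $N-i$ block columns is determined by the data. By Lemma~\ref{lemgen}, its rank is almost surely $k$, so no realization has smaller order.

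Take $(\nu,\tau)=(N-i,i)$ if $k=r_{N-i}$, and $(\nu,\tau)=(N-i-1,i+1)$ otherwise. In both cases $\max\{r_\nu,p\tau\}=k$. Use (\ref{krylov}) with $\mathcal X=\{0\}$. By (\ref{markov}), every approximant realizes the data. If $\tau=0$, the construction of Section~\ref{secmot} gives a stable one of dimension $k$. Otherwise, apply Lemma~\ref{lemgen} and Theorem~\ref{thmain}.
\end{IEEEproof}

For a scalar system and fixed $\kappa$, $\delta$, and $\|C_0\|/\sigma$, the order is at most $N/2+O(M\log(2MN))$. The worst case is $N$.

Next, let $C_yx_t$ be a fixed measurement, and regard $Cx_t$ as $p$ functionals to be estimated. A functional observer of order $\hat n$ is a solution of
\begin{equation}\label{obs}
LA=\hat AL+JC_y,\qquad C=\hat CL+KC_y,
\end{equation}
with $L\in\R^{\hat n\times n}$. It is stable if $\hat A$ is stable.

\begin{corollary}[Functional observers]
Let $n_0$ be the least order of a solution of (\ref{obs}), stable or not, and let $m$ satisfy (\ref{mbound}) with $n$ in place of $k$. With probability at least $1-\delta$, there is a stable functional observer of order at most $n_0+p(Mm+1)$.
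\end{corollary}

\begin{IEEEproof}
Put $\mathcal V_j:=\bigcap_{i<j}\ker C_yA^i$, and let $\tau\ge0$ be the least integer with $\dim\mathcal V_{\tau+1}\le p\tau$. If $\tau=0$, order zero suffices. Otherwise $\dim\mathcal V_\tau>p(\tau-1)$. On $\mathcal V_\tau$, (\ref{obs}) gives $CA^j=\hat C\hat A^jL$ for $j<\tau$. Lemma~\ref{lemgen} then shows that $n_0>p(\tau-1)$ almost surely. If $p\tau>n$, take $L=I$ and $\hat A=A$.

If $p\tau\le n$, apply Theorem~\ref{thmain} and Proposition~\ref{propD} with $\mathcal V=\mathcal V_{\tau+1}$ and $k_a=\tau$. We obtain $D=\sum_{j\le d}D_jz^j$ with $d=\tau+Mm$, $D_d=I$, and $\det D$ stable. The rows $\sum_b\tilde c_bD_{ab}(A)$ annihilate $\mathcal V_{\tau+1}$, so they are combinations of the rows of $C_y,\ldots,C_yA^\tau$. Multiplication by $\psi^\sharp(A)$ gives matrices $N_j$ with
\[
\sum_{j=0}^d(D_jC-N_jC_y)A^j=0 .
\]
Put $L_i:=\sum_{j=i}^d(D_jC-N_jC_y)A^{j-i}$. Then $L_0=0$, $C=L_d+N_dC_y$, and, for $1\le i\le d$,
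\[
L_iA=L_{i-1}-D_{i-1}L_d+(N_{i-1}-D_{i-1}N_d)C_y .
\]
Stacking $L_1,\ldots,L_d$ solves (\ref{obs}) with a block companion matrix of $D$ as $\hat A$. The order is $pd<n_0+p(Mm+1)$.
\end{IEEEproof}

For one functional and one sensor from which the plant is observable, the order is $n/2+O(M\log(2Mn))$, with the same parameters fixed. Luenberger's construction \cite{luen}, which also covers unstable plants, uses $n-1$ states.

\section{A Limiting Example}

We show that the factor $M$ cannot be removed, even for a symmetric matrix, a purely random output, and arbitrarily large $k$.

\begin{theorem}
For all integers $k\ge q\ge1$, there are a stable cyclic diagonal matrix $A$ with a $(2q+1,4)$-cover and a vector $b$ with the following property. Let $\mathcal V=\im[b\ \cdots\ A^{k-1}b]$, let $\tau=k$, and let $c$ be a standard Gaussian row. With probability at least $1-2e^{-q/200}$, every stable approximant has dimension at least $k+q/5-1$.
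\end{theorem}

\begin{IEEEproof}
Choose $k-q$ distinct points $x_i\in[0,1/4]$ and put $\phi(z):=\prod_i(z-x_i)$. For small $\epsilon,\epsilon'>0$, let $A$ have the eigenvalues $x_i$ and $z_j:=1-\epsilon^j$, $1\le j\le2q$. The centers $0,z_1,\ldots,z_{2q}$ give the stated cover. Choose the entries of $b$ so that
\begin{align*}
cf(A)b&=h(f/\phi^2)+\frac1{\epsilon'}\sum_ig_i'f(x_i),\\
h(f)&:=\sum_{j=1}^{2q}g_j\,\epsilon^{j^2/2-2qj}f(z_j),
\end{align*}
where $g_i'$ and $g_j$ are the entries of $c$. Note that $\dim\mathcal V=k$.

\emph{Step 1: a quadrature rule for $h$.} For $0\le r<2q$, almost surely as $\epsilon\to0$,
\[
y_r:=h((z-1)^r)=(-1)^r\epsilon^{-(2q-r)^2/2}\bigl(g_{2q-r}+o(1)\bigr).
\]
Put $s_l:=y_{2l+1}/y_{2l}$ for $0\le l<q$. The ratio $y_{2l}s_l^{r-2l}/y_r$ equals one for $r\in\{2l,2l+1\}$. For other $r$, it has order $\epsilon^{(r-2l)(r-2l-1)/2}$ and tends to zero. Seek nodes $\zeta_l=1+t_ls_l$ and weights $w_l=\omega_ly_{2l}s_l^{-2l}$ that reproduce $y_0,\ldots,y_{2q-1}$. After division by $y_r$, these equations tend coefficientwise to
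\[
\omega_lt_l^{2l}=1,\qquad\omega_lt_l^{2l+1}=1,
\]
whose solution $\omega_l=t_l=1$ is nondegenerate. For small $\epsilon$, the implicit function theorem thus gives
\[
h(f)=\sum_lw_lf(\zeta_l),\qquad\deg f<2q .
\]
The nodes are real and close to one, with $|\zeta_l-1|$ strictly increasing in $l$. The sign of $w_l$ is that of $g_{2q-2l}$, and the sign of $\zeta_l-1$ is that of $-g_{2q-2l}\,g_{2q-2l-1}$. These limiting signs are independent and uniform.

\emph{Step 2: a rule with $k$ nodes.} On polynomials of degree less than $2k$, the functional $h(f/\phi^2)-\sum_lw_lf(\zeta_l)/\phi(\zeta_l)^2$ vanishes on the multiples of $\phi^2$. It therefore has the form $\sum_i(\alpha_if(x_i)+\gamma_if'(x_i))$. Seek a representation of $cf(A)b$ on these polynomials as
\[
\sum_lw_l'f(\zeta_l')+\sum_i\Bigl(\frac{g_i'}{\epsilon'}+\alpha_i'\Bigr)f\Bigl(x_i+\frac{\epsilon'\gamma_i'}{g_i'}\Bigr).
\]
After cancellation of the terms $g_i'f(x_i)/\epsilon'$, the equations are polynomial in $\epsilon'$. At $\epsilon'=0$ they are solved by $w_l'=w_l/\phi(\zeta_l)^2$, $\zeta_l'=\zeta_l$, $\alpha_i'=\alpha_i$, and $\gamma_i'=\gamma_i$. The Jacobian is nonsingular by uniqueness of Hermite interpolation. For small $\epsilon'$ we obtain a real rule with $k$ distinct nodes and nonzero weights. The $q$ nodes near one keep the order and signs of Step~1, and the others are less than one. Fix $\epsilon$, and then $\epsilon'$, so that all this holds with probability at least $1-e^{-q/200}$.

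\emph{Step 3: counting sign changes.} Rename the nodes and weights of this rule $\zeta_i$ and $w_i$, $1\le i\le k$, and put $\pi(z):=\prod_i(z-\zeta_i)$. Let $D$ be the characteristic polynomial of a stable approximant of dimension $k+d$. We may assume $0\le d<k$. By (\ref{markov}),
\[
\sum_iw_iD(\zeta_i)f(\zeta_i)=0,\qquad\deg f<k-d .
\]
Since $\sum_if(\zeta_i)/\pi'(\zeta_i)=0$ whenever $\deg f\le k-2$, a dimension count gives a real polynomial $\theta$ of degree less than $d$ with
\[
\theta(\zeta_i)=w_iD(\zeta_i)\pi'(\zeta_i),\qquad1\le i\le k .
\]
Now $D>0$ on $(1,\infty)$, and $\pi'$ alternates in sign at consecutive nodes. Hence $\theta$ changes sign between any two consecutive nodes above one whose weights have the same sign. If $Z$ is the number of such pairs, then $d\ge Z$.

For the limiting signs, each of the $q$ nodes lies above one with probability $1/2$. Each such node after the first repeats the preceding weight sign with probability $1/2$, independently. Thus $Z+1$ stochastically dominates a binomial variable with parameters $q$ and $1/4$. By Hoeffding's inequality, $Z\ge q/5-1$ with probability at least $1-e^{-q/200}$.
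\end{IEEEproof}

For this family and fixed $\delta$, Theorem~\ref{thmain} gives an excess of $O(M\log(2k))$. The two bounds differ only by the logarithm.

\section{Concluding Remarks}

For stable cyclic plants with randomly perturbed outputs, we have constructed, with high probability, stable approximants whose dimension exceeds the unconstrained minimum by at most $pM$ times a logarithm. This answers the approximant question of \cite{ikk} in the smoothed sense and up to that additive term, and it gives corresponding answers for stable partial realization and functional observers. The method does not compute the exact minimum. It remains open whether the logarithm in $k$ is necessary, and whether the dense perturbation can be replaced by one that respects the sparsity of local sensors.

\end{document}
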